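# Selecting Without Knowing the Proposal: Sharp Limits of Online Multi-Path Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal verifier for $K$ draft paths depends on target probabilities that decoding never computes. We determine how closely an online verifier, which sees the target only along the drafts, can approach this oracle. With the same $K$ paths, we find the exact share of the oracle's gain that can be guaranteed at every level of draft–target mismatch. A linear-time verifier attains it, and the share tends to one for accurate drafters. With additional paths, we show that $\Theta(K\sqrt{\log(1/\varepsilon)})$ are necessary and sufficient to match the oracle's rejection probability up to a factor of two and an additive $\varepsilon$, and we find the leading constant. The design behind GBV and SMS-LP1, which computes the proposal induced by selection and verifies against it, reaches neither limit. It guarantees at most $63.3\%$ of the gain however accurate the drafter, and it needs $\Theta(K\log(1/\varepsilon))$ paths. Our main tool is a replacement for fixed-budget rejection sampling. Up to a lower-order increase in the budget, it is optimal on every instance among exact samplers that see only proposals and their weights.

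## 1 Introduction

Speculative decoding drafts several tokens with a small model and checks them in one call to the target model, leaving the output distribution unchanged (Leviathan et al., 2023; Chen et al., 2023). For one iteration with one draft path, the best check is known. Block Verification (BV) (Sun et al., 2025) reads the target only along the draft, and knowing the rest of the target would not help (Thomas et al., 2026).

With $K\ge2$ paths, such knowledge does help. An *oracle* that knows the entire target does best by selecting one path and running BV against the distribution that selection induces (Thomas et al., 2026). Greedy multi-path block verification (GBV) imitates the oracle with a selector whose induced distribution can be computed during decoding. Sequential Martingale Selection (SMS) (Anonymous, 2026) provides a whole family of selectors, whose best member obtains at least a fraction

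$$1-d_K,\qquad d_K:=(1-1/K)^{K-1},$$

of the oracle's gain over BV. Finding that member again requires unseen target probabilities, so the guarantee does not extend to the online algorithm SMS-LP1.

Three questions remain. *First, how much of the oracle's gain is available online?* *Second, how many additional paths make up for not knowing the target?* *Third, must the verifier know the proposal that its selector induces?* Computing that proposal is what makes GBV and SMS-LP1 lossless, and it is why an SMS gate may not depend on the other candidates. We answer the first two questions sharply, in both cases with verifiers that never compute their overall proposal.

**Contributions.** First, we introduce *cooperative selection*, in which candidates that need no reweighting yield to those that do. Let $\delta$ be a capped total variation distance between draft and target blocks. With $K$ paths and no further target evaluation, cooperative selection obtains at least the fraction

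$$\rho_K(\delta):=\frac1{K-1}\sum_{j=1}^{K-1}(1-u)^j,\qquad u:=\min\Big\{\frac{\delta}{K-1},\frac1K\Big\},\tag{1}$$

of the oracle's gain. For every $K$ and $\delta$, no online verifier guarantees more (Theorems 3 and 4).

Second, we introduce *surplus exchange*, an exact sampler for a fixed budget of weighted proposals. It returns a rejected proposal when rejection sampling would fail, and cancels the resulting bias on runs with spare acceptances. If weights are at most $K$, then with $N+O(K\log(N/K))$ proposals it fails no more often than any exact weight-based sampler with $N$ proposals, on every instance (Theorems 5 and 6).

Third, we determine the value of extra paths. Suppose that the $K$-path oracle never rejects, and put $C=N/(K-1)$. Rejection sampling on $N$ paths fails with probability $d_K^{\,C}$. The best worst-case rejection probability of an online verifier is $d_K^{(1+o(1))C^2}$, uniformly in $K$ (Theorems 7 and 8).

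Finally, we prove that verifiers which compute their induced proposal fall short of both limits:

| | Verifiers that compute the proposal | All online verifiers |
|---|---|---|
| Best guaranteed share of the gain | at most $1-d_K$ for every $\delta>0$ | exactly $\rho_K(\delta)$ |
| Paths needed to match the oracle (Corollary 9) | $\Theta(K\log\frac1\varepsilon)$ | $(1+o(1))(K-1)\sqrt{\frac{\log(1/\varepsilon)}{\log(1/d_K)}}$ |

## 2 Related Work

**Single-Step Verification.** For one token and several candidates, the whole target distribution is visible and optimal verification is a transport problem (Sun et al., 2023; Khisti et al., 2025; Hu et al., 2025). Chen et al. (2026) find the best sequential rule. The difficulty studied here begins at depth two, where most of the target is unseen.

**Multi-Path Verification.** Traversal Verification (Weng et al., 2025) and UniVer (Weng et al., 2026) verify draft trees, the latter optimally within its conditional-transport framework. The closest works are GBV and SMS. From Thomas et al. (2026) we take the verification model and the realizability criterion. From Anonymous (2026) we take retained mass, bounded density martingales, and the comparison of gains through a mixture with the draft distribution. Neither work bounds the gap between the oracle and the best online verifier.

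**Sampling from a Pool.** Rejection sampling (von Neumann, 1951) is exact but can exhaust its budget, while importance resampling (Rubin, 1988) is biased. Block & Polyanskiy (2023) give nearly matching minimax bounds for approximate selection, with a factor $\log(1/\varepsilon)$ in the upper bound. Shin et al. (2026) remove the threshold parameter, and Kurennoy et al. (2026) find the exact minimax error for bounded weights. Our sampler is exact, uses normalized weights, and is compared with every competitor on each instance.

**Related Techniques.** Cooperative selection is a relative of fair contention resolution (Feige & Vondrák, 2006), with unknown request probabilities. Surplus exchange evaluates a resampling density by inserting a point into an independent pool, as in particle MCMC (Andrieu et al., 2010). Rejected draws were recycled for estimation by Casella & Robert (1996), and compensation across outcomes appears in a different query model in arXiv:2612.22215. Measuring information in extra candidates follows Bulow & Klemperer (1996).

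## 3 Preliminaries

**Setup and notation.** Fix a context, a finite vocabulary $\mathcal V$, a block length $L$ and an integer $K\ge2$. The target and draft are $p$ and $q$. For a prefix $s$ with $q(s)>0$, let

$$R(s):=p(s)/q(s),\qquad M(s):=\max_{0\le j\le |s|}R(s_{1:j}).$$

Write $g(u):=1-(1-u)^K$. Logarithms are natural. Constants in $O(\cdot)$ are absolute, and $1/e<d_K\le1/2$.

**Verifiers.** A verifier receives independent paths from $q$. It outputs a prefix of one of them, of length $\tau\le L$, and one further token. It is *lossless* if extending this output by sampling from $p$ gives a sequence $O$ of length $L+1$ with law $p$. The *retained mass* $\mu(s)$ is the probability that $\tau\ge|s|$ and the output begins with $s$. The block efficiency is

$$\mathrm{BE}:=\mathbb E[\tau+1]=\sum\nolimits_{|s|\le L}\mu(s).$$

We distinguish three classes.

- An **oracle** is any lossless verifier, with unrestricted access to $p$ and $q$. Over $K$-path oracles, let $J_K^\star$ be the largest block efficiency and $\ell_K$ the smallest rejection probability $\Pr(\tau<L)$.
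- An **online** verifier may know $q$, but sees $p(\cdot\mid s)$ only at prefixes $s$ of its candidates. It must be lossless for every $p$. Thomas et al. (2026) call this class information-restricted.
- An **explicit** verifier selects a candidate by a rule $\Gamma$ and runs BV against the law $q^\Gamma$ of the selected path. For each path $X$ with $q(X)>0$, the values $q^\Gamma(X_{1:t})$ must be determined by $q$ and the target conditionals along $X$.

The last condition holds whenever $q^\Gamma$ is computed online along the selected path, because all candidates may equal $X$. Both GBV and SMS-LP1 are explicit.

**Known results.** We use two. First, BV is lossless for a path drawn from any proposal $r$, and it needs only the conditionals of $p$ and $r$ along that path (Sun et al., 2025). Its retained mass is (Thomas et al., 2026; Anonymous, 2026, Eq. (60))

$$\mu_r(s)=\min_{0\le j\le|s|} r(s_{1:j})\,p(s_{j+1:|s|}\mid s_{1:j}).\tag{2}$$

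In particular, $\mu_r(s)$ is concave in $r$ and at most $\min\{r(s),p(s)\}$. We write $J(r):=\sum_s\mu_r(s)$.

Second, $r$ is the law of a path selected from $K$ independent drafts if and only if

$$r(T)\le g(q(T))\qquad\text{for all }T\subseteq\mathcal V^L\tag{3}$$

(Thomas et al., 2026, Lemma 4.5; see also Border, 1991).

## 4 Capped Densities: What Can $K$ Paths Retain?

We begin with a bound on the oracle that holds separately at each prefix. It is a consequence of the constraints in Thomas et al. (2026), and Appendix A.1 gives a direct proof.

**Lemma 1 (Retention Ceiling).** *Every $K$-path oracle satisfies $\mu(s)\le U(s)$, where*

$$U(s):=p(s)\min\{1,K/M(s)\}$$

*if $q(s)>0$, and $U(s):=0$ otherwise.*

One locally computable proposal reaches this ceiling at all prefixes. Start from $A_\varnothing=1$. At a prefix $s$, write $p_x=p(x\mid s)$ and $q_x=q(x\mid s)$, and set

$$c_x:=\min\{Kq_x,A_sp_x\},\qquad c:=\sum_xc_x,\qquad q_xA_{sx}:=c_x+\frac{A_s-c}{K-c}\,(Kq_x-c_x).\tag{4}$$

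The fraction is read as zero if $c=K$. The density follows the target up to the cap $K$, and any overflow goes to children with room left.

**Proposition 2 (Capped Proposal).** *The formula $r(s):=q(s)A_s$ defines a path distribution with $0\le A_s\le K$ and $\mu_r(s)\ge U(s)$ for all $s$. Moreover,*

$$\mathrm{TV}(r,q)\le\delta_K(p,q):=\sum_{X:\ q(X)>0,\ M(X)<K}[q(X)-p(X)]_+ .$$

The proof is in Appendix A.2. The *capped distance* $\delta_K$ is at most the total variation distance between the block distributions. Computing $A$ along a candidate takes $O(L|\mathcal V|)$ operations.

The proposal $r$ may violate Eq. (3), and an online verifier cannot in general tell whether it does, since it does not know the distribution of $A_X$. The next two sections realize as much of $r$ as possible without that knowledge.

## 5 Cooperative Selection: How Much of the Gain Is Available Online?

### 5.1 Verifying Against a Conditional Proposal

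Round each terminal density, without bias, to a label in $\{0,1,K\}$. Call a candidate *neutral* if its label is $1$ and *active* otherwise. The probability of being active is unknown. However, labels have mean one, so an active candidate has label $K$ with probability exactly $1/K$. Conditioning on the number of active rivals therefore removes the unknown quantity. For $0\le j\le K-1$, define

$$h_j:=\mathbb E\frac1{1+\mathrm{Bin}(j,1/K)},\qquad \varrho_j:=\frac{Kh_j-1}{K-1}\in[0,1],\qquad r_j:=(1-\varrho_j)q+\varrho_jr .$$

> **Algorithm 1: Cooperative selection**
>
> **Require:** $K$ independent draft paths and their conditionals under $p$ and $q$.
>
> 1. Compute each terminal density $A_X$ by Eq. (4).
> 2. Label the candidates independently. If $A_X\le1$, use $1$ with probability $A_X$ and $0$ otherwise. If $A_X>1$, use $K$ with probability $(A_X-1)/(K-1)$ and $1$ otherwise.
> 3. If some label equals $K$, select uniformly among those candidates.
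> 4. Otherwise, let $m$ be the number of zero labels. Select each neutral candidate with probability $1/(K(1-1/K)^m)$, and divide the remaining probability equally among the others.
> 5. Let $j$ be the number of active candidates other than the selected one. Run BV on the selected path against $r_j$.

**Theorem 3 (Online Coverage).** *Algorithm 1 is online, lossless, and runs in $O(KL|\mathcal V|)$ time. With $\rho=\rho_K(\delta_K(p,q))$, it satisfies*

$$\mu(s)\ge(1-\rho)\mu_q(s)+\rho\,U(s)\qquad\text{for every }s.$$

*Consequently, $\mathrm{BE}-J(q)\ge\rho\,(J_K^\star-J(q))$.*

The proof is in Appendix B.1. The algorithm needs no knowledge of $\delta_K$, and Eq. (1) gives

$$\rho_K(\delta)\ge\max\{1-d_K,\ 1-\delta\}.$$

Thus the offline guarantee of SMS holds online, and the gap to the oracle is second order: it is at most $\delta_K$ times the expected number of tokens that BV loses. For $K=6$ and $\delta=0.3$, the guaranteed share is $83.4\%$, compared with $1-d_6\approx59.8\%$.

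### 5.2 Optimality at Every Mismatch

**Theorem 4 (Exact Online Limit).** *Fix $K\ge2$, $\delta\in(0,1]$ and $\eta>0$. There are $\mathcal V$, $L$ and $q$ with the following properties.*

*(i) For every online $K$-path verifier, some target with $\delta_K(p,q)\le\delta$ and $J_K^\star>J(q)$ gives*

$$\mathrm{BE}-J(q)\le(\rho_K(\delta)+\eta)(J_K^\star-J(q)).$$

*(ii) For every explicit $K$-path verifier, the same holds with $1-d_K$ in place of $\rho_K(\delta)$, for a target with $\mathrm{TV}(p,q)\le\delta$.*

The proof is in Appendix B.2. Part (i) covers verifiers that inspect all scored descendants of all candidates. Looking ahead does not help on these instances, because a correction token must be issued without seeing its continuation. Part (ii) shows that the oracle's form, selection followed by BV against $q^\Gamma$, is no longer optimal once $q^\Gamma$ has to be computed.

## 6 Surplus Exchange: How Many Paths Replace Knowledge of the Target?

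We now give the online verifier $N$ paths and keep the $K$-path oracle as the benchmark. Throughout this section,

$$C:=\frac N{K-1}\ge5,\qquad b:=(1-1/K)^N=d_K^{\,C}.$$

### 6.1 Exact Sampling Beyond Rejection

The following problem involves no prefixes. Let $q$ and $r$ be finitely supported distributions on a countably infinite set, with $r=Aq$ and $0\le A\le K$. A *weight-based sampler* knows $K$ and sees $N$ independent draws from $q$ with their weights $A$. It returns one draw or fails. It is *exact* if, for every such pair, it returns each $x$ with probability $(1-f)r(x)$, where $f$ is its failure probability on that pair.

Rejection sampling is exact, with $f=b$ on every pair. To improve on it, set

$$m:=\Big\lfloor\frac{N-1}2\Big\rfloor,\qquad n:=2m,\qquad \phi(W):=\frac1{\max\{W,8nb\}},$$

$$\pi:=\Pr\big(2\le\mathrm{Bin}(N,1/K)\le N-m+1\big).$$

> **Algorithm 2: Surplus exchange**
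>
> Accept each draw $X$ independently with probability $A(X)/K$. List the accepted draws $Z_1,\dots,Z_k$ and the rejected draws $Y_1,Y_2,\dots$ in their original order. When $k\le1$, let $W=\sum_{i\le n}A(Y_i)$, and let $W_{(i)}$ be the total weight of the half, $Y_{1:m}$ or $Y_{m+1:n}$, that contains $Y_i$.
>
> 1. **Resample.** If $k=0$, return $Y_i$, $i\le n$, with probability $A(Y_i)\phi(W)$. Fail with the remaining probability.
> 2. **Complete.** If $k=1$, return $Y_i$, $i\le n$, with probability $A(Y_i)[\phi(W_{(i)})-\phi(W)]/C$. Otherwise return $Z_1$.
> 3. **Cancel.** If $2\le k\le N-m+1$, return $Z_2$ with probability
> $$\frac{nb}\pi\cdot\frac{K-A(Z_1)}{K-1}\cdot\phi\Big(A(Z_1)+\sum_{i<m}A(Y_i)\Big),$$
> and otherwise return $Z_1$.
> 4. If $k>N-m+1$, return $Z_1$.

Step 1 introduces a bias that depends on almost the whole pool. Step 2 adds just enough mass to turn it into a bias that depends on half the pool. Half the pool is available on a constant fraction of runs, and Step 3 uses it, together with a spare acceptance, to subtract that bias exactly.

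**Theorem 5 (Exactness of Surplus Exchange).** *Algorithm 2 is an exact weight-based sampler. For independent $X_i\sim q$, its failure probability satisfies*

$$f\le\min\Big\{b,\ \Pr\Big(\frac1n\sum_{i=1}^nA(X_i)<8b\Big)\Big\}.\tag{5}$$

The proof is in Appendix C.1. For a failure to occur, rejection sampling must fail, and an average of weights with mean one must also be exponentially small in $C$.

### 6.2 Optimality on Every Instance

**Theorem 6 (Instance Optimality).** *Let $N\ge5K$. Run $2K$ rejection-sampling trials and, if none is accepted, run Algorithm 2 with budget $N+\lceil K\log(8N/K)\rceil$. The resulting sampler is exact. On every pair $(q,r)$, its failure probability is at most that of every exact weight-based sampler with budget $N$.*

The proof is in Appendix C.2. The competitor may be designed for the particular pair, provided that it stays exact on the others. The extra budget is $o(N)$ as $N/K\to\infty$, so the lower tail in Eq. (5) describes the intrinsic difficulty of each instance.

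### 6.3 The Squared Exponent

The *exchange verifier* computes the capped densities of its $N$ candidates and applies Algorithm 2. If a path is returned, it runs BV against the capped proposal $r$. Otherwise it emits one token from $p$.

**Theorem 7 (Matching the Oracle).** *The exchange verifier is online, lossless, and runs in $O(NL|\mathcal V|)$ time. For all $p$, $q$ and $L$, it satisfies $\mu(s)\ge(1-f)U(s)$ at every prefix, where*

$$f\le\min\big\{d_K^{\,C},\ (2\ell_K)^{N/K-1}+\varepsilon_C\big\},\qquad \varepsilon_C:=e\,(12\,C\,d_K^{\,C})^{C-2}=d_K^{\,C^2}e^{O(C\log C)}.$$

*Consequently, $\mathrm{BE}\ge(1-f)J_K^\star$ and*

$$\Pr(\tau<L)\le(1+2^{3-N/K})\,\ell_K+\varepsilon_C.$$

The proof is in Appendix C.3. Its main observation is that an oracle which rarely rejects rules out a high probability of tiny weights. No online verifier improves the leading term of the resulting exponent, whatever use it makes of token-level information.

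**Theorem 8 (Matching Lower Bound).** *Let $K\ge2$, $L\ge2$, and let $C$ exceed an absolute constant. There are $\mathcal V$ and $q$ with the following properties.*

*(i) For every online $N$-path verifier, some target with $\ell_K=0$ gives*

$$\Pr(\tau<2)\ge d_K^{\,C^2}e^{-O(C\log^2C)}.$$

*(ii) For every explicit $N$-path verifier, some target with $\ell_K=0$ gives*

$$\Pr(\tau<2)\ge d_K^{\,CK/(K-1)}\,C^{-O(1)}.$$

The proof is in Appendix C.4. The two theorems determine what knowledge of the target is worth in paths.

**Corollary 9 (Paths Needed to Match the Oracle).** *Let $N_K(\varepsilon)$ be the least number of paths with which an online verifier can guarantee $\Pr(\tau<L)\le2\ell_K+\varepsilon$ on every instance. As $\varepsilon\to0$, uniformly in $K$,*

$$N_K(\varepsilon)=(1+o(1))\,(K-1)\sqrt{\frac{\log(1/\varepsilon)}{\log(1/d_K)}}.$$

*For explicit verifiers, the corresponding number is $\Theta(K\log(1/\varepsilon))$.*

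The proof, in Appendix C.5, also works with any fixed factor above one in place of $2$.

## 7 Conclusion

We determined the share of the multi-path gain that is available online and the number of paths that replaces knowledge of the target. Linear-time verifiers attain both limits. They rely on the fact that BV needs the law of the selected path only conditionally on an observed event, which leaves the candidates free to compensate for one another.

**Limitations and Scope.** The results concern one iteration with independent paths, and we report no experiments. Surplus exchange requires a chosen cap $K$ and several times that many paths, so Algorithm 1 is the relevant method at small budgets. The lower bounds use large vocabularies. The curve $\rho_K$ is exact for the capped distance; for ordinary total variation it remains a guarantee, but we do not claim that it is tight.

## A Proofs for Capped Densities

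### A.1 Proof of the Retention Ceiling

Losslessness gives $\mu(s)\le p(s)$. A retained prefix must have been drafted, so $\mu(s)\le Kq(s)$. We may therefore assume $p(s),q(s)>0$.

Let $s'$ be a nonempty prefix of $s$. The event that $O$ begins with $s'$ and $\tau<|s'|$ has probability $p(s')-\mu(s')$. On this event, all tokens after position $|s'|$ are drawn from $p$. Hence

$$p(s)\ge\mu(s)+\big(p(s')-\mu(s')\big)\frac{p(s)}{p(s')}.$$

Rearranging gives $\mu(s)/p(s)\le\mu(s')/p(s')\le K/R(s')$. Minimizing over $s'$ and using $\mu(s)\le p(s)$ proves Lemma 1. □

### A.2 Proof for the Capped Proposal

If $0\le A_s\le K$, then $c\le A_s\le K$. Equation (4) gives

$$c_x\le q_xA_{sx}\le Kq_x,\qquad\sum_xq_xA_{sx}=A_s.$$

By induction, $r$ is a path distribution with density in $[0,K]$. These relations also show that $A_s=K$ forces $A_{sx}=K$ whenever $q_x>0$.

We claim that $A_s\ge\min\{K,R(s)\}$. This holds at the root, and it passes to the children if $A_s=K$. If $A_s<K$, the induction hypothesis gives $A_s\ge R(s)$, so $A_{sx}\ge c_x/q_x\ge\min\{K,R(sx)\}$.

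When $p(s),q(s)>0$, Eq. (2) now yields

$$\mu_r(s)=p(s)\min_j\frac{A_{s_{1:j}}}{R(s_{1:j})}\ge U(s).$$

In the remaining cases $U(s)=0$.

Finally, $M(X)\ge K$ implies $A_X=K$, while $M(X)<K$ implies $A_X\ge R(X)$. Therefore $\mathrm{TV}(r,q)=\mathbb E_q[1-A_X]_+\le\delta_K(p,q)$. This proves Proposition 2. □

## B Proofs for Cooperative Selection

### B.1 Proof of Online Coverage

**Validity.** In Step 4, the neutral candidates receive total probability $(1-m/K)/(1-1/K)^m$. This is at most one by Bernoulli's inequality, and it equals one if $m=0$. The rule always selects a candidate.

**Labels.** The label $\xi$ of a path $X$ satisfies $\mathbb E[\xi\mid X]=A_X$. Put $u_0=\mathrm{TV}(r,q)/(K-1)$. Since $\mathbb E_qA_X=1$,

$$\Pr(\xi=K)=u_0,\qquad\Pr(\xi=0)=(K-1)u_0.$$

Thus $u_0\le\min\{\delta_K/(K-1),1/K\}$. Given the set of active candidates, their labels are independent and equal $K$ with probability $1/K$.

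**Selection probabilities.** Given the active set, each neutral candidate is selected with probability $1/K$. By symmetry, so is each active candidate.

Fix a candidate $i$ and condition on its having $j$ active rivals. If $\xi_i=1$, it is selected with probability $1/K$. If $\xi_i=K$, it is selected with probability $h_j$. If $\xi_i=0$, its selection probability $z_j$ satisfies $h_j/K+(1-1/K)z_j=1/K$. In all three cases the probability is

$$\frac{1-\varrho_j+\varrho_j\xi_i}{K}.$$

The number of active rivals of $i$ is independent of its path and label, and has probabilities $w_j=\Pr(\mathrm{Bin}(K-1,Ku_0)=j)$. Averaging over $\xi_i$ and summing over $i$ gives

$$\Pr(\text{the selected path is }X\text{ and has }j\text{ active rivals})=w_j\,q(X)(1-\varrho_j+\varrho_jA_X)=w_j\,r_j(X).$$

Conditionally on $j$, BV receives a path from the proposal it is given. The verifier is therefore lossless. The conditionals of $r_j$ along the selected path follow from Eq. (4), which gives the online property and the running time.

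**Retained mass.** Let $\bar\rho=\sum_jw_j\varrho_j$. Concavity and Proposition 2 give

$$\mu(s)=\sum_jw_j\mu_{r_j}(s)\ge(1-\bar\rho)\mu_q(s)+\bar\rho\,U(s).$$

By binomial thinning,

$$\sum_jw_jh_j=\mathbb E\frac1{1+\mathrm{Bin}(K-1,u_0)}=\frac1K\sum_{i=0}^{K-1}(1-u_0)^i.$$

Hence $\bar\rho=\frac1{K-1}\sum_{i=1}^{K-1}(1-u_0)^i\ge\rho$. Since $U\ge\mu_q$, we may replace $\bar\rho$ by $\rho$. Summing over $s$ and applying Lemma 1 proves Theorem 3. □

### B.2 Proof of the Exact Online Limit

**Instances.** Under $q$, the first token is uniform on $[D]=\{1,\dots,D\}$, the second is uniform on $[K]$, and every later token is $0$. For $G\subseteq H\subseteq[D]$, let $p^{H,G}$ have the conditionals of $q$, with two exceptions:

- After a first token $x\in H$, the target emits $1$.
- After $x1$ with $x\in H\setminus G$, it emits a token that $q$ never drafts.

Then $\delta_K(p^{H,G},q)=(1-1/K)|H|/D$.

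Consider $p^{H,\{x\}}$. At depths $t\ge3$, only the prefixes starting outside $H$ and the prefix $x10\cdots0$ can be retained. Single-path BV retains all target mass of the former and mass $1/(DK)$ of the latter. Every lossless verifier therefore satisfies

$$\mathrm{BE}-J(q)\le2+(L-2)\Big(\mu(x1)-\frac1{DK}\Big).\tag{6}$$

An oracle may select by Algorithm 1 as though the target were $p^{\{x\},\{x\}}$, and then run BV for the true target against $r_j$. The capped proposal in that selection is $p^{\{x\},\{x\}}$ itself, at distance less than $1/D$ from $q$. All $r_j$ agree with $q$ on paths that do not start with $x$. By Eq. (2) and Appendix B.1,

$$J_K^\star-J(q)\ge(L-2)\,\rho_K(1/D)\,\frac{K-1}{DK}.\tag{7}$$

**Online verifiers.** Take $u$ from Eq. (1), fix $H$ of size $\lfloor KuD\rfloor$, and put $u_D=|H|/(DK)$. All targets $p^{H,G}$ have capped distance at most $\delta$.

Let $E_x$ be the event that some candidate begins with $x1$. Under both $p^{H,\varnothing}$ and $p^{H,\{x\}}$, losslessness gives $\Pr(O_{1:2}=x1)=1/D$. Outside $E_x$, the verifier sees the same data under both targets, and the first two tokens of $O$ are completed with the same conditionals. Subtracting shows that

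$$\nu_x:=\Pr(O_{1:2}=x1,\ E_x)$$

is the same under both targets.

Under $p^{H,\varnothing}$, the events defining $\nu_x$ are disjoint, so

$$\sum_{x\in H}\nu_x\le\Pr\Big(\bigcup_{x\in H}E_x\Big)=g(u_D).$$

For some $x\in H$, the target $p^{H,\{x\}}$ therefore gives $\mu(x1)\le\nu_x\le g(u_D)/|H|$. Divide Eq. (6) by Eq. (7), and let $L\to\infty$ and then $D\to\infty$. The resulting bound does not depend on the verifier and tends to

$$\frac{g(u)/u-1}{K-1}=\rho_K(\delta).$$

**Explicit verifiers.** Under $p^{[D],[D]}$, Eq. (3) gives $\sum_xq^\Gamma(x1)\le g(1/K)$. Choose $x$ with $q^\Gamma(x1)\le g(1/K)/D$. The target $p^{\{x\},\{x\}}$ has the same conditionals along $x10\cdots0$, so it gives the same $q^\Gamma(x1)$. Its total variation distance from $q$ is below $1/D$.

Since $\mu(x1)\le q^\Gamma(x1)$, the bound from Eqs. (6)–(7) now tends to $(Kg(1/K)-1)/(K-1)=1-d_K$. This proves Theorem 4. □

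## C Proofs for Surplus Exchange

### C.1 Proof of Exactness

**Validity.** The number $k$ of acceptances is $\mathrm{Bin}(N,1/K)$, so $\Pr(k=0)=b$ and $\Pr(k=1)=Cb$. Since $1/K\le1/2$ and $N-m+1\ge N/2$,

$$\pi\ge\tfrac12-(1+C)2^{-C}\ge\tfrac14.$$

The probabilities in Step 1 sum to $W\phi(W)\le1$. Those in Step 2 are nonnegative because $\phi$ is nonincreasing, and they sum to at most $2/C$. The probability in Step 3 is at most $(nb/\pi)\cdot2/(8nb)\le1$.

**Output law.** Condition on which indices are accepted. All draws remain independent. The accepted ones have law $r$, and the rejected ones have law

$$\tilde q(x)=q(x)\frac{K-A(x)}{K-1}.$$

For independent $Y_i\sim\tilde q$, define

$$\sigma_j(x):=j\,\tilde q(x)A(x)\ \mathbb E\,\phi\Big(A(x)+\sum_{i<j}A(Y_i)\Big),$$

and let $|\sigma_j|$ be its total mass. This is the measure obtained by returning each of $Y_1,\dots,Y_j$ with probability $A(Y_i)\,\phi(\sum_{l\le j}A(Y_l))$.

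Step 1 contributes $b\sigma_n$ to the output law.

In Step 2, each half of the pool contributes one copy of $\sigma_m$, and the decision to replace $Z_1$ is independent of $Z_1$. Its contribution is

$$Cb\,r+b(2\sigma_m-\sigma_n)-b(2|\sigma_m|-|\sigma_n|)\,r.$$

In Step 3, use $r(x)(K-A(x))/(K-1)=\tilde q(x)A(x)$ and $n=2m$. The unconditional probability that this step applies, $Z_1=x$, and $Z_1$ is replaced equals $2b\sigma_m(x)$. The replacement $Z_2$ is an independent draw from $r$. The contribution is

$$\pi r-2b\sigma_m+2b|\sigma_m|\,r.$$

Step 4 contributes $(1-b-Cb-\pi)r$. The four contributions sum to

$$\big(1-b+b|\sigma_n|\big)\,r,$$

so the sampler is exact.

**Failure.** A failure requires both $k=0$ and $W<8nb$. When $k=0$, $W$ is the total weight of the first $n$ original draws. This gives Eq. (5) and proves Theorem 5. □

### C.2 Proof of Instance Optimality

Define the nonincreasing function

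$$I(\kappa):=\min\{\mathrm{KL}(\nu\,\|\,q):\ \nu\ll q,\ \mathbb E_\nu A\le\kappa\},$$

with $\min\varnothing=\infty$. Put $\eta=K/N\le1/5$.

**Lower bound for every exact sampler.** Let a sampler with budget $N$ fail with probability $f_0$ on $(q,r)$. We claim that

$$f_0\ge\tfrac14\exp\Big(-\frac{N\,I(\eta b)}{1-\eta}\Big).\tag{8}$$

Assume $I(\eta b)<\infty$. Let $\nu$ attain it, and put $\bar a=\mathbb E_\nu A\le\eta b$. Give a new point $z$ the weight $A(z)=K$, and define

$$q'=(1-v)\nu+v\,\mathbf 1_z,\qquad v=\frac{1-\bar a}{K-\bar a}\le\frac1K.$$

Then $r'=Aq'$ is a probability distribution. By exactness on $(q',r')$, the sampler returns a point other than $z$ with probability at most $\bar a\le\eta b$.

With probability $(1-v)^N\ge b$, no draw equals $z$. Conditionally on that event, the draws are independent with law $\nu$. On input from $\nu^{\otimes N}$, the sampler thus fails with probability $f_\nu\ge1-\eta$. Data processing gives

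$$N\,\mathrm{KL}(\nu\,\|\,q)\ge\mathrm{KL}\big(\mathrm{Ber}(f_\nu)\,\|\,\mathrm{Ber}(f_0)\big)\ge(1-\eta)\log\frac1{f_0}-\log2,$$

which implies Eq. (8).

**Upper bound.** We use the standard estimate (Csiszár, 1984)

$$\Pr\Big(\frac1j\sum_{i\le j}A(X_i)\le\kappa\Big)\le e^{-jI(\kappa)}.\tag{9}$$

To check it, suppose the event has probability $P>0$. Let $Q$ be the law of the sample conditioned on the event, and $Q_1$ its common marginal. Then $\mathbb E_{Q_1}A\le\kappa$ and $\log(1/P)=\mathrm{KL}(Q\,\|\,q^{\otimes j})\ge j\,\mathrm{KL}(Q_1\|\,q)$.

Let $b'$ and $n'$ be the parameters of Algorithm 2 for the budget $N+\lceil K\log(8N/K)\rceil$. Then

$$8b'\le\eta b,\qquad n'\ge N+K\log40-2\ge N+\tfrac54K\ge\frac N{1-\eta}.$$

The first $2K$ trials all fail with probability at most $e^{-2}<1/4$. By Eqs. (5) and (9), the overall failure probability is at most the right side of Eq. (8). The two stages are exact and use independent draws, so their combination is exact. This proves Theorem 6. □

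### C.3 Proof That the Exchange Verifier Matches the Oracle

Conditionally on success, the selected path has law $r$, so BV is lossless. Conditionally on failure, the output is drawn from $p$. The verifier is therefore lossless, and Proposition 2 gives $\mu(s)\ge(1-f)U(s)$. It uses only conditionals along the candidates, and computing the densities dominates its running time.

**A constraint on small weights.** Let $S=\{X:q(X)>0,\ A_X<8nb\}$ and $y=q(S)$. If $y=0$, then $f=0$. Otherwise put $\bar a=\mathbb E_q[A_X\mid S]$.

All $K$ candidates of an oracle lie in $S$ with probability $y^K$. In that case the oracle either rejects or retains a complete path in $S$. Its retained mass on $S$ is at most $\sum_{X\in S}U(X)\le r(S)=y\bar a$. Hence

$$y^K\le\ell_K+y\bar a.\tag{10}$$

**The failure probability.** The event in Eq. (5) requires all $n$ draws to lie in $S$, so $f\le y^n$. Apply Markov's inequality to $\exp(-\sum_iA(X_i)/(8nb))$ conditionally on this, and use $e^{-x}\le1-x/2$ on $[0,1]$. We obtain

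$$f\le y^n\,e\,\Big(1-\frac{\bar a}{16nb}\Big)^n\le e\,y^n\exp\Big(-\frac{\bar a}{16b}\Big).$$

If $y^K\le2\ell_K$, then $n\ge N-2\ge N-K$ gives $f\le y^{N-K}\le(2\ell_K)^{N/K-1}$.

Otherwise Eq. (10) gives $y^{K-1}\le2\bar a$. Put $c=n/(K-1)\in[C-2,C]$. Maximizing over $\bar a$, whose worst value is $16bc$, yields

$$f\le e\,(2\bar a)^c\exp\Big(-\frac{\bar a}{16b}\Big)\le e\Big(\frac{32bc}e\Big)^c\le e\,(12Cb)^c.$$

This is at most $\varepsilon_C$ if $12Cb\le1$. If $12Cb>1$, then $f\le\varepsilon_C$ holds trivially.

**Consequences.** Lemma 1 gives $\mathrm{BE}\ge(1-f)J_K^\star$ and $\Pr(\tau<L)\le\ell_K+f$. Note that $N/K\ge5/2$. If $\ell_K<1/4$, then $(2\ell_K)^{N/K-1}\le2^{3-N/K}\ell_K$. If $\ell_K\ge1/4$, then $f\le b\le2^{-N/K}\le2^{2-N/K}\ell_K$. This proves Theorem 7. □

### C.4 Proof of the Matching Lower Bound

We construct one target on which every $N$-path verifier must sometimes reject, and a random target that $K$ paths realize perfectly. With probability about $d_K^{\,C^2}$, the two look identical along all candidates.

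**Parameters.** Set

$$\eta=\frac1C,\qquad v=\frac{1+\eta}K,\qquad\lambda=\eta(1-v)^N,\qquad\Lambda=\lambda+\frac{1-\lambda}v,$$

$$y=\eta^{4/(K-1)},\qquad z=\lambda^{1/(K-1)},$$

$$\theta_1=\frac{\eta yz}4,\qquad\theta_2=\min\{z,1-\eta\},\qquad\gamma=\frac{1-z}{1-\theta_2}.$$

Because $\eta/(K-1)=1/N$,

$$(1-v)^N=d_K^{\,C}(1-1/N)^N\in\big[d_K^{\,C}/4,\ d_K^{\,C}\big].\tag{11}$$

For $C$ above an absolute constant, we therefore have

$$\eta\le\tfrac14,\qquad\lambda\le\eta^4,\qquad z\le y,\qquad\tfrac34K\le\Lambda\le\frac K{1+\eta},\qquad1-z\le\gamma\le1.$$

We also have

$$\gamma\log\frac1{\theta_2}\le\frac{\log(1/z)}{1-\eta}.\tag{12}$$

This is immediate if $\theta_2=z$. Otherwise it follows from $1-z\le\log(1/z)$ and $\log\frac1{1-\eta}\le\frac\eta{1-\eta}$.

**Instances.** First tokens form three groups, each of $D$ equally likely tokens, with the following draft masses and likelihood ratios.

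| Group | Draft mass | Ratio $p/q$ |
|---|---|---|
| $G_0$ | $y(1-\gamma)$ | $R_0=\lambda$ |
| $G_1$ | $1-y$ | $R_1=\dfrac{1-\eta y/4-\lambda y(1-\gamma)}{1-y}$ |
| $G_2$ | $y\gamma$ | $R_2=\eta/(4\gamma)$ |

The target masses sum to one. Using $1/(1-e^{-x})\le1+1/x$,

$$1\le R_1\le\frac1{1-y}\le1+\frac{K-1}4<\Lambda,\qquad\lambda\le\frac\eta4\le R_2\le\frac\eta{4(1-y)}\le R_1.$$

The second token is binary, with $q(1\mid x)=(R_j-\lambda)/(\Lambda-\lambda)$ for $x\in G_j$. Under $q$, it equals $1$ with total probability $v$.

A first token $x$ is *easy* if $p(\cdot\mid x)=q(\cdot\mid x)$. It is *hard* if $R(x1)=\Lambda$ and $R(x0)=\lambda$, which defines a valid conditional by the choice of $q(1\mid x)$. In $G_0$ the second token is always $0$ under both models, and we count those first tokens as hard. All later target conditionals agree with those of $q$.

Let $p^\circ$ be the target in which every first token is hard. In the *random target*, a uniformly chosen set of $\lfloor\theta_jD\rfloor$ tokens of $G_j$ is hard, independently for $j=1,2$, and the other tokens of these groups are easy.

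**Every outcome of the random target has $\ell_K=0$.** Paths fall into four classes, in nonincreasing order of likelihood ratio: high ($\Lambda$), easy in $G_1$, easy in $G_2$, and low ($\lambda$). Given $q(T)$, the mass $p(T)$ is at most the piecewise linear function obtained by filling the classes in this order. Since $g$ is concave, it suffices to check Eq. (3) at the three interior breakpoints. For the complement $S$ of $T$, that condition reads $q(S)^K\le p(S)$.

1. Let $T$ be the high class. Then $p(T)\le\theta_1+p(G_2)\le\eta/2$, so $Kq(T)\le2\eta/3$. Hence
$$g(q(T))\ge Kq(T)\Big(1-\frac{Kq(T)}2\Big)\ge\frac{Kq(T)}{1+\eta}\ge\Lambda q(T)=p(T).$$

2. Let $S$ consist of the low class and the easy part of $G_2$. Then
$$q(S)\le y+(1-y)\theta_1\le y\big(1+\eta(1-y)/4\big)\le y^{1-\eta/4}.$$
Since $K\eta\le K-1$,
$$q(S)^K\le y\cdot y^{3(K-1)/4}=y\eta^3\le\frac{\eta y}4(1-\theta_2)\le p(S).$$

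3. Let $S$ be the low class. Then
$$q(S)\le(1-y)\theta_1+y(\gamma\theta_2+1-\gamma)=(1-y)\theta_1+yz\le z,$$
so $q(S)^K\le\lambda q(S)=p(S)$.

Thus $K$ paths realize $p$ itself, and BV against that proposal never rejects.

**Rejection under $p^\circ$.** Fix an online verifier. Let $E$ be the event that all $N$ second tokens are $0$, so $\Pr(E)=(1-v)^N$. Under $p^\circ$, prefixes of the form $x0$ have total target mass at most $\lambda=\eta\Pr(E)$. The event $F=E\cap\{\tau<2\}$ therefore satisfies

$$\Pr\nolimits^\circ(F)\ge(1-\eta)\Pr(E).\tag{13}$$

**Transfer to the random target.** Give a first token cost $\log(1/\theta_j)$ in $G_j$ for $j=1,2$, and cost zero in $G_0$. Let $\Xi$ be the total cost of the $N$ candidates.

Any $l\le N$ given tokens of $G_j$ are all hard with probability at least $(\theta_j-N/D)^l$, once $D>N/\theta_j$. For large $D$, every fixed list of candidates thus has only hard first tokens with probability at least $e^{-\Xi}/2$. When this happens, the verifier sees exactly what it sees under $p^\circ$. Averaged over the random target, $\Pr(\tau<2)$ is therefore at least

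$$\tfrac12\,\mathbb E^\circ[e^{-\Xi}\mathbf 1_F]\ \ge\ \frac{1-\eta}2\Pr(E)\exp\Big(-\frac{\mathbb E[\Xi\mid E]}{1-\eta}\Big).\tag{14}$$

Here we used Jensen's inequality, Eq. (13), and $\Xi\ge0$.

Given $E$, each candidate has law $q$ conditioned on its second token being $0$. It starts in $G_1$ with probability at most $1-y$, because $R_1\ge1$ implies $q(0\mid x)\le1-v$ there. Given that it starts outside $G_1$, it starts in $G_2$ with probability at most $\gamma$, because $q(0\mid x)=1$ on $G_0$.

Split the cost on $G_1$ as $\log(1/z)+\log(4/(\eta y))$, and apply Eq. (12) outside $G_1$. This gives

$$\mathbb E[\Xi\mid E]\le\frac{N\log(1/z)}{1-\eta}+N(1-y)\log\frac4{\eta y}.$$

By Eq. (11),

$$N\log(1/z)=C\log(1/\lambda)=C^2\log(1/d_K)+O(C\log C).$$

Also $N(1-y)\le N\log(1/y)=4C\log C$ and $y\ge\eta^4$, so the second term is $O(C\log^2C)$. Since $\Pr(E)=e^{-O(C)}$ and $\eta=1/C$, the right side of Eq. (14) is at least $d_K^{\,C^2}e^{-O(C\log^2C)}$. Some outcome of the random target gives at least the average, which proves (i).

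**Explicit verifiers.** Under $p^\circ$, the selected path has second token $0$ whenever $E$ occurs. Hence

$$\sum_x\big[q^\Gamma(x0)-p^\circ(x0)\big]_+\ge(1-\eta)\Pr(E).$$

In the random target, each $x$ is hard with probability at least $\theta_1/2$ for large $D$. In that case both $q^\Gamma(x0)$ and $p(x0)$ keep their values from $p^\circ$.

By Eq. (2), BV has $\Pr(\tau<2)\ge\sum_{|s|=2}[q^\Gamma(s)-p(s)]_+$. Its average over the random target is therefore at least

$$\tfrac12\theta_1(1-\eta)\Pr(E)\ge d_K^{\,CK/(K-1)}C^{-O(1)},$$

where we used Eq. (11) and $\theta_1\ge\eta^5\lambda^{1/(K-1)}/4$. This proves (ii), and with it Theorem 8. □

### C.5 Proof of the Path Budget

A verifier can ignore extra paths, so a lower bound at one budget applies to all smaller budgets. Theorem 7 meets the required guarantee once $N\ge3K$ and $\varepsilon_C\le\varepsilon$. Theorem 8(i) rules it out while $d_K^{\,C^2}e^{-O(C\log^2C)}>\varepsilon$. Both thresholds occur at

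$$C^2\log(1/d_K)=(1+o(1))\log(1/\varepsilon),$$

uniformly in $K$.

For explicit verifiers, Theorem 8(ii) forces $C=\Omega(\log(1/\varepsilon))$. Conversely, use the sequential gate of Anonymous (2026): accept each of the first $N-1$ candidates with probability $A_X/K$, and select the first accepted one, or the last candidate if there is none. With $d=(1-1/K)^{N-1}$, this induces the locally computable proposal $dq+(1-d)r$. By concavity, Proposition 2 and Lemma 1, its rejection probability is at most $\ell_K+d$. Hence $N=O(K\log(1/\varepsilon))$ suffices, which proves Corollary 9. □
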